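# The Price of Moving Characteristics in Conditional Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately latent factors can be recovered when alphas and betas are smooth, but otherwise unrestricted, functions of time-varying characteristics. With $N$ firms, $T$ dates, $K$ factors and Lipschitz functions of $d$ characteristics, the minimax error is, up to a factor $N^{o(1)}$,
$$N^{-1/2}+(N^{K+2}T)^{-\frac{1}{(K+1)d+2}}+N^{-\frac{K+2}{(K+1)d}}.$$
We obtain the corresponding formula for every Hölder exponent up to two, and bounds for all exponents. The number of factors enters the rate, and the last term is a floor that additional dates do not lower. An analogous formula governs the detection of alpha. In particular, an economy with a diverging Sharpe ratio can be statistically indistinguishable from one without mispricing.

## 1 Introduction

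Does a characteristic predict returns because it measures risk, or because it measures mispricing? When the factors are latent, the answer is only as reliable as their estimates. Chen, Roussanov and Wang (2021), hereafter CRW, study the question in the model
$$y_{it}=\alpha(z_{it})+\beta(z_{it})'f_t+\varepsilon_{it},\qquad i\le N,\ t\le T. \tag{1}$$
The returns $y_{it}$ and characteristics $z_{it}\in[0,1]^d$ are observed. The factors $f_t\in\mathbb R^K$ and the functions $\alpha,\beta$ are not.

If characteristics never move, factor estimation escapes the curse of dimensionality. A fixed number of managed portfolios recovers the factors at rate $N^{-1/2}$, even if the betas are poorly approximated (Fan, Liao and Wang, 2016, Theorem 3.1). CRW's regressed-PCA achieves this rate with moving characteristics, but assumes that $\alpha$ and $\beta$ are additive and sufficiently smooth. This leaves open whether such restrictions belong to the method or to the problem, and whether a long time series can replace them.

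We drop additivity and let $\alpha,\beta$ be $s$-Hölder. As in CRW, firms are independent, and their characteristics may be nonstationary and arbitrarily dependent over time. Put
$$\sigma=\min\{s,1\},\qquad \Delta_q(\tau)=\max\Big\{(N^{qs+\tau}T^{\tau})^{-\frac1{qd+2\tau}},\ N^{-\frac{qs+\tau}{qd}}\Big\}. \tag{2}$$
We prove three results, each up to factors $N^{o(1)}$.

First, we construct an estimator, *matched-PCA*, whose factor error is $N^{-1/2}+\Delta_{K+1}(\sigma)$. This holds for every $s>0$, whether $T$ is fixed or grows at any polynomial rate.

Second, no estimator does better when $s\le2$ or $s\ge d/2$. For $2<s<d/2$ our lower bound has $s/2$ in place of $\sigma$, and the exact exponent remains open. For all $s$, the bounds show that a short panel permits the exponent $1/2$ if and only if $s\ge d/2$.

Third, for $s\le 2$, the smallest detectable alpha of a fixed shape has size $\Delta_K(\sigma)$ whenever this quantity exceeds $N^{-1/2}$.

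Our work connects two literatures. The first develops estimators for characteristic-based factor models. It includes Connor, Hagmann and Linton (2012), Kelly, Pruitt and Su (2019), Gu, Kelly and Xiu (2021) and Chen (2022), besides the papers above. Our lower bound applies to every estimator, including neural networks.

The second studies regression functionals when the covariate density is not smooth. Comparing observations that happen to be unusually close is an idea used by Robins et al. (2008) and Shen et al. (2020); see also Hou and Li (2026) on the role of design smoothness for treatment effects. The closest work is Aronow and Lopatto (2026), who find the minimax exponent for a constant error variance. We use their interpolation correction for close observations. We also follow their lower-bound strategy: match density-weighted moments, represent corrections by products of bounded functions, and reweight the prior to cancel a normalizing constant.

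The factor model needs three further arguments. Information must be pooled over a growing number of arbitrarily dependent cross-sections (Lemma B.2). Coincidences among several cross-sections take the place of close pairs (Lemma B.3). Finally, the lower bound must handle a bilinear model in which time averaging makes the noise vanish.

Section 2 presents the estimator and Section 3 its economic meaning. Section 4 states the theorems, and Section 5 concludes. The appendices contain the assumptions and all proofs.

## 2 Estimation Method

Write $\mu_t(z)=\alpha(z)+\beta(z)'f_t$ and $F=(f_1,\dots,f_T)'$. Let $X=(1_T,F)$ and $q=K+1$. In the *restricted* version, which imposes $\alpha=0$, let $X=F$ and $q=K$. The rows of $X$ are $x_t'$, the projector onto its columns is $P_X$, and $M_X=I_T-P_X$.

To see the idea, take $q+1$ dates. Their vectors $x_t$ satisfy a linear relation, and the values $\mu_t(z)$ satisfy the same relation at every $z$. If $q+1$ firms, one on each date, have almost the same characteristics, their returns therefore reveal that relation whatever the loadings are.

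Among cells of side $h\le N^{-1/d}$, about $N(Nh^d)^q$ contain such a match. Smaller cells reduce bias but leave fewer matches. Additional dates average away the noise in each match. They need not create new matches, however, because characteristics may be persistent. This is the source of the floor in (2).

### 2.1 Matched-PCA

Define
$$\epsilon_q(\tau)=\max\big\{(N^{1-2s/d}T)^{-1/(qd+2\tau)},\,N^{-1/(qd)}\big\},$$
so that $\Delta_q(\tau)=N^{-s/d}\epsilon_q(\tau)^\tau$. Fix a small $\eta>0$. Partition $[0,1]^d$ into nested dyadic cubes of three sizes:

- *regions*, of side $\asymp N^{-\eta}$;
- *blocks*, of side $\ell\asymp N^{-(1-\eta)/d}$;
- *cells*, of side $h\asymp N^{-1/d}\min\{1,N^{4\eta}\epsilon_q(\sigma)\}$.

Set $n=\lceil N^{1-(d+1)\eta}\rceil$ and $m=\lceil N^{-\eta}n(Nh^d)^q\rceil$.

Take a fixed, sufficiently fine regular grid $\bar z_1,\dots,\bar z_J$, and let $\Theta$ be the $T\times J$ matrix $(\mu_t(\bar z_j))$. Split the firms into $\lceil1/(\eta\sigma)\rceil+3$ batches of nearly equal size. The first batch gives a pilot $\hat\Theta^0$, whose $(t,j)$ entry is the average date-$t$ return in the region containing $\bar z_j$.

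Start from any $\hat F$ in the set $\mathcal F$ of Assumption A.4. Each remaining batch updates it once. Split the batch into nearly equal groups $0,\dots,q$. For each $j$, Steps 1–3 use the region of $\bar z_j$ to estimate $M_{\hat X}\theta$, where $\theta$ is the $j$th column of $\Theta$.

**Step 1: cell returns.** Fix small disjoint boxes in the unit cube such that one point from each box determines a polynomial of degree $\lceil s\rceil-1$, with uniformly bounded Lagrange coefficients. Small boxes around any unisolvent set have this property. Copy the boxes into every block.

On each date, let $\hat Q_t$ interpolate the returns of one firm of the batch from each box. If group $k$ has a firm in cell $c$ on date $t$, choose one such firm $i$ and set
$$y^k_{ct}=y_{it}-\hat Q_t(z_{it})+\hat Q_t(z_c),$$
where $z_c$ is the center of the cell. For group 1, retain exactly $n$ occupied cells on each date.

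**Step 2: matching.** If $\|\hat x_t\|\le1/N$, let $\hat\theta_t$ be the average of the $n$ returns $y^1_{ct}$. Divide the other dates into dyadic classes $\varrho<\|\hat x_t\|\le2\varrho$, and process each class in rounds.

Let $\mathcal T$ be the unprocessed dates of the class. Let $\mathcal A_c\subset\mathcal T$ be those on which cell $c$ is retained for group 1. Let $a$ be a median of $|\mathcal A_c|$ over the $n|\mathcal T|$ retained pairs $(c,t)$. Call a cell *busy* if $|\mathcal A_c|\ge a$ and *quiet* if $|\mathcal A_c|\le a$. Let $\mathcal T^+$ and $\mathcal T^-$ consist of the dates in $\mathcal T$ with at least $n/4$ retained busy cells and quiet cells, respectively.

Complete each $u\in\mathcal T^-$ to a list $u_1=u,u_2,\dots,u_q$ of dates in $\{1,\dots,T\}$. For $k\geq2$, require $\hat x_{u_k}$ to lie at least a fixed distance from the span of its predecessors. Use each date a bounded number of times overall. For every $t\le T$, write $\hat x_t=\sum_k\lambda_k(t,u)\hat x_{u_k}$.

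Choose a set $\mathcal C(t,u)$ of $m$ quiet cells in which all of the following returns are available, and put
$$\tilde\theta_t=\frac1{m|\mathcal T^-|}\sum_{u\in\mathcal T^-}\ \sum_{c\in\mathcal C(t,u)}\Big(y^0_{ct}-\sum_{k=1}^q\lambda_k(t,u)\,y^k_{cu_k}\Big). \tag{3}$$

**Step 3: pooling.** For each busy cell, let $E_c$ be the coordinate projector onto $\mathcal A_c$, and let $\Pi_c$ project onto the columns of $E_c\hat X$. Let $y_c$ have entries $y^1_{ct}$ on $\mathcal A_c$ and zeros elsewhere. With sums over busy cells, set $D=\sum_cE_c$, $\Pi=\sum_c\Pi_c$ and
$$\hat\theta_t=D_{tt}^{-1}\Big[\sum_c(E_c-\Pi_c)y_c+\Pi M_{\hat X}\tilde\theta\Big]_t,\qquad t\in\mathcal T^+. \tag{4}$$
Remove $\mathcal T^+$ from $\mathcal T$ and begin another round, until no date remains.

**Step 4: principal components.** Collect the $J$ vectors $\hat\theta$ in $\hat\Theta^\perp$, and let $\hat\Theta=P_{\hat X}\hat\Theta^0+\hat\Theta^\perp$. Replace $\hat F$ by a minimizer of $\|M_{\tilde X}\hat\Theta\|_F$ over $\tilde F\in\mathcal F$.

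All selections in Steps 1–3 are made without looking at the returns of the current batch. If a selection is impossible, the procedure returns a fixed element of $\mathcal F$.

### 2.2 Key Properties

The method needs no model for the dynamics of characteristics, no density estimate and no good starting value. It does use $s$, $K$ and the bounds in the assumptions.

The median split makes it adapt to persistence. If cells are seldom revisited, the matches in (3) are spread over many firms and their noise is small. If cells are often revisited, (3) is noisier, but $\Pi$ has small trace and removes the excess. The persistence level $a$ cancels from the product of the two effects.

### 2.3 Comparing Methods

Regressed-PCA fits each cross-section separately, so it uses at most $N$ basis functions. Its error bound contains the sieve approximation error, which is at least of order $N^{-s/d}$ over a Hölder ball. When $s<d/2$, matched-PCA uses many more cells than firms, and $\Delta_q(\sigma)$ is polynomially smaller than $N^{-s/d}$.

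Projected-PCA avoids approximation error because each firm is an exact match for itself on every date. Our lower bound shows that very small movements in characteristics can remove this advantage.

## 3 Asset Pricing Interpretation

Suppose that alpha lies at $L^2$ distance $\rho$ from the span of the betas, and that errors are independent with unit variance. A portfolio that holds alpha and hedges the betas then has a Sharpe ratio of order $\sqrt N\rho$. Thus $\sqrt N\Delta_K(\sigma)$ measures how much arbitrage nonlinear betas can conceal.

For example, take five factors, ten characteristics and $s=2$. The floor in $\Delta_K(\sigma)$ is $N^{-11/50}$. Sharpe ratios of order almost $N^{0.28}$ can therefore be undetectable, even when $T$ is far larger than $N$.

The mechanism is a change in composition. Within a narrow sort, firms lean toward high betas on some dates and low betas on others. The resulting pattern of returns imitates alpha. Ruling this out requires firms with nearly equal characteristics on $K+1$ dates, so each additional factor makes the evidence rarer.

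## 4 Econometric Analysis

Let $\mathcal P$ be the class of models satisfying Assumptions A.1–A.4. The quantities $s,d,K,C_0$ are fixed. Limits are taken as $N\to\infty$, along any sequence with $K+2\le T\le N^{C_0}$. Since factors are identified only up to an affine transformation, we use the loss
$$\mathcal D(\hat F,F)=\|P_{(1_T,\hat F)}-P_{(1_T,F)}\|_F.$$
On $\mathcal F$, this is equivalent to the root mean square error of the demeaned factors after the best linear transformation.

### 4.1 Asymptotic Properties

**Theorem 4.1.** *Let $s>0$ and $\delta>0$. For sufficiently small $\eta$, matched-PCA satisfies*
$$\sup_{\mathcal P}\ P\Big(\mathcal D(\hat F,F)>N^{\delta}\big[N^{-1/2}+\Delta_{K+1}(\sigma)\big]\Big)\to0.$$

For the converse, put $\bar\sigma=\max\{\sigma,s/2\}$. Note that $\bar\sigma=\sigma$ whenever $s\le2$.

**Theorem 4.2.** *Let $s>0$ and $\delta>0$, and let $C_0$ be sufficiently large, depending on $s,d,K$. Then*
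$$\liminf_{N\to\infty}\ \inf_{\hat F}\ \sup_{\mathcal P}\ P\Big(\mathcal D(\hat F,F)\ge N^{-\delta}\big[N^{-1/2}+\Delta_{K+1}(\bar\sigma)\big]\Big)\ge\frac12 .$$
*The bound remains true under all of the following restrictions:*

1. *Firms are i.i.d., and the errors are i.i.d. $N(0,1)$ and independent of the characteristics.*
2. *Every density is within an arbitrarily small fixed distance of the uniform density, in supremum norm.*
3. *$\|z_{it}-z_{iu}\|\le N^{-1/d}$ for all $i,t,u$.*

Suppose $s\le2$ and $s<d/2$. Up to subpolynomial factors, the theorems show that the root-$N$ rate is attainable exactly when
$$s+\frac{\sigma}{K+1}\ge\frac d2\qquad\text{and}\qquad T\ge N^{(K+1)(d-2s)/(2\sigma)}.$$
Time can thus substitute for only a limited amount of smoothness, and that amount shrinks with $K$. With three factors and Lipschitz functions of three characteristics, the rate improves from $N^{-5/14}$ at fixed $T$ to $N^{-5/12}$ at $T=N^{5/6}$, and then stops improving.

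### 4.2 Testing for Alpha

Let $\mathcal P_0\subset\mathcal P$ contain the models with $\alpha=0$. Let $\mathcal P_1(\rho)\subset\mathcal P$ contain those with $\alpha=\rho'\alpha_0$, where $\rho'\ge\rho$, $\|\alpha_0\|_{C^s}\le C_0$, and $\alpha_0$ has $L^2$ distance at least $1/C_0$ from the span of $\beta_1,\dots,\beta_K$. This covers small multiples of any fixed smooth anomaly not spanned by the betas.

Run the restricted version of matched-PCA. Let $\mathcal S=T^{-1/2}\|\hat\Theta^\perp\|_F$ in its last update, and put $r=N^{-1/2}+\Delta_K(\sigma)$.

**Theorem 4.3.** *Let $\delta>0$.*

*(i) For sufficiently small $\eta$, the test that rejects when $\mathcal S>N^{\delta/2}r$ has size tending to zero uniformly over $\mathcal P_0$, and power tending to one uniformly over $\mathcal P_1(N^\delta r)$.*

*(ii) Let $s<d/2$ and let $C_0$ be sufficiently large. For any tests of $\mathcal P_0$ against $\mathcal P_1(N^{-\delta}\Delta_K(\bar\sigma))$, the sum of the two worst-case error probabilities has lower limit at least one. This remains true under the restrictions of Theorem 4.2.*

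We make no optimality claim when $\Delta_K(\sigma)\le N^{-1/2}$. In that case part (i) already detects every alternative of this form whose Sharpe ratio grows polynomially.

## 5 Conclusion

For smoothness up to two, we have found the minimax exponent for factor recovery in model (1) at every polynomial length of the panel. Moving characteristics bring back the curse of dimensionality, additional factors aggravate it, and additional dates relieve it only up to a floor. Some restriction, such as CRW's additivity, is therefore needed for root-$N$ recovery with many characteristics.

Our results concern exponents and worst cases. In the least favorable models, the distribution of characteristics changes together with the factors, and assumptions that exclude such comovement may permit faster rates. The exponent for $2<s<d/2$ is also left open.

## Appendix A: Assumptions

Write $\|g\|_{C^s}$ for the Hölder norm. It bounds all derivatives up to order $\lceil s\rceil-1$, and the Hölder constants, of exponent $s-\lceil s\rceil+1$, of the highest ones.

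**Assumption A.1 (Characteristics).** The paths $(z_{it},\varepsilon_{it})_{t\le T}$ are independent across $i$. Each $z_{it}$ has a density on $[0,1]^d$ with values in $[1/C_0,C_0]$.

**Assumption A.2 (Errors).** Given $(z_{it})_{t\le T}$, the vector $(\varepsilon_{it})_{t\le T}$ has mean zero and covariance at most $C_0I_T$.

**Assumption A.3 (Alpha and betas).** The norms $\|\alpha\|_{C^s}$ and $\|\beta_k\|_{C^s}$ are at most $C_0$, and $\int\beta\beta'\succeq I_K/C_0$.

**Assumption A.4 (Factors).** The nonrandom matrix $F$ belongs to the set $\mathcal F$ defined by $\max_t\|f_t\|\le C_0$ and $T^{-1}\sum_t(f_t-\bar f)(f_t-\bar f)'\succeq I_K/C_0$.

Assumption A.2 permits heteroskedasticity and weak serial correlation. Under Assumption A.4, both versions of $X$ have bounded rows and satisfy $X'X\succeq cTI_q$.

## Appendix B: Proofs of Theoretical Results

Constants $c,C$ may depend on $s,d,K,C_0,\eta$, but not on $N$, $T$ or the model. The constant $C_1$ in an exponent depends only on $s,d,K$.

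### B.1 Proof of Theorem 4.1

We treat the unrestricted version over $\mathcal P$ and the restricted version over $\mathcal P_0$ together. Let $r=N^{-1/2}+\Delta_q(\sigma)$.

Riemann sums converge uniformly over Hölder balls. The grid can therefore be fixed so that $B=(\beta(\bar z_1),\dots,\beta(\bar z_J))'$ has smallest singular value at least $c$.

With probability tending to one, each pilot entry averages at least $n$ returns. Its conditional mean square error is then at most $C(N^{-2\eta\sigma}+1/n)$. By Markov's inequality, with probability tending to one,
$$T^{-1/2}\|\hat\Theta^0-\Theta\|_F\le N^{-\eta\sigma/2}. \tag{B.1}$$

Consider one update, and condition on the earlier batches. Put $\mathsf d=\|P_{\hat X}-P_X\|_F$, so that $\|M_{\hat X}X\|_F\asymp\sqrt T\,\mathsf d$. Write $X=\hat XH+M_{\hat X}X$, where $\|H\|_2\le C$.

Let $\gamma=(\alpha,\beta')'$, or $\gamma=\beta$ in the restricted version. In the region of $\bar z_j$,
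$$\mu_t(z_c)=\theta_t+x_t'\{\gamma(z_c)-\gamma(\bar z_j)\},\qquad \|\gamma(z_c)-\gamma(\bar z_j)\|\le CN^{-\eta\sigma}.$$
By Lemma B.1, the hypotheses of Lemma B.2 hold with $g_c=H\{\gamma(z_c)-\gamma(\bar z_j)\}$, $V=CN^\eta$ and
$$b_t=Ch^\sigma\ell^{s-\sigma}+CN^{-\eta\sigma}\|(M_{\hat X}X)_{t\cdot}\|. \tag{B.2}$$

The definition of $\epsilon_q$ gives $(NT\epsilon_q(\sigma)^{qd})^{-1/2}\le\Delta_q(\sigma)$. Consequently each of $h^\sigma\ell^{s-\sigma}$, $(Tm)^{-1/2}$ and $n^{-1/2}$ is at most $N^{C_1\eta}r$. Enlarging $C_1$, Lemma B.2 and Markov's inequality give, with probability tending to one,
$$T^{-1/2}\|\hat\Theta^\perp-M_{\hat X}\Theta\|_F\le N^{-\eta\sigma/2}\mathsf d+N^{C_1\eta}r. \tag{B.3}$$

Now
$$\hat\Theta-\Theta=P_{\hat X}(\hat\Theta^0-\Theta)+(\hat\Theta^\perp-M_{\hat X}\Theta).$$
For small $\eta$, this has norm $o(\sqrt T)$. Since $M_X\Theta=0$ and $\|M_XP_{\hat X}\|_2\le\mathsf d$, we also obtain
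$$T^{-1/2}\|M_X\hat\Theta\|_F\le2N^{-\eta\sigma/2}\mathsf d+N^{C_1\eta}r.$$

Let $X^+$ be the updated matrix and $\mathsf d^+$ its error. By the minimizing property in Step 4,
$$\|M_{X^+}P_X\hat\Theta\|_F\le\|M_{X^+}\hat\Theta\|_F+\|M_X\hat\Theta\|_F\le2\|M_X\hat\Theta\|_F.$$
The coefficient on $F$ in $P_X\hat\Theta$ is $B'+o(1)$, and $M_{X^+}$ annihilates the constant column when there is one. The left side is therefore at least $c\|M_{X^+}X\|_F$. Hence
$$\mathsf d^+\le CN^{-\eta\sigma/2}\mathsf d+CN^{C_1\eta}r.$$
After $\lceil1/(\eta\sigma)\rceil+1$ updates, and also after the final one, $\mathsf d\le CN^{C_1\eta}r$. Taking $C_1\eta<\delta$ completes the proof. ∎

#### B.1.1 Technical Lemmas

We use three facts from Dubhashi and Ranjan (1998). The occupancy indicators of independently, not necessarily identically, distributed balls are negatively associated. Increasing functions of disjoint sets of these indicators are again negatively associated. Chernoff bounds hold for sums of negatively associated indicators.

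**Lemma B.1.** *For small $\eta$, all selections in Steps 1–3 are possible with probability tending to one, uniformly over $\mathcal P$ and $\hat F\in\mathcal F$. In every round $|\mathcal T^\pm|\ge|\mathcal T|/3$. Moreover, with probability tending to one,*
$$y^k_{ct}=\mu_t(z_c)+O(h^\sigma\ell^{s-\sigma})+\xi^k_{ct},$$
*where, given the characteristics, the vector $\xi$ has mean zero and covariance at most $CN^\eta I$.*

*Proof.* Each box has an expected count of order $N^\eta$. The expected number of cells in a region occupied by group 1 is at least $cN^{1-d\eta}$. By Chernoff and union bounds, on all dates every box is occupied, every block has at most $CN^\eta$ firms, and group 1 occupies at least $n$ cells of each region used.

At least half of the retained pairs $(c,t)$ have $c$ busy. If $\varphi=|\mathcal T^+|/|\mathcal T|$, then $1/2\le\varphi+(1-\varphi)/4$, so $\varphi\ge1/3$. The same argument applies to $\mathcal T^-$. There are thus $O(\log^2N)$ rounds in all.

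Since $\hat X$ has bounded rows and $\hat X'\hat X\succeq cTI$, at least $cT$ rows lie at distance at least $c$ from any proper subspace. At most $qT/C$ dates can have been used $C$ times in a round. For large $C$, the lists can therefore be chosen greedily.

The rounds, lists and quiet cells depend only on $\hat X$ and the characteristics of group 1. Condition on these and fix $(t,u)$. There are at least $n/4$ quiet cells retained on date $u$. Each is occupied by all the other $q$ groups, on their required dates, with probability at least $c(Nh^d)^q$. The expected number of matches is thus at least $cN^\eta m$. A Chernoff bound and a union bound over polynomially many pairs show that all the sets $\mathcal C(t,u)$ exist.

For $s\le1$ the interpolant is constant, and the bias is $O(h^s)$. For $s>1$, subtract the Taylor polynomial of $\mu_t$ on the block, which interpolation reproduces. The remainder is $O(\ell^s)$, and both it and its interpolant have gradient $O(\ell^{s-1})$. The bias is then $O(h\ell^{s-1})$.

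Finally, each $\xi^k_{ct}$ combines boundedly many errors with bounded coefficients, and each error is used at most $CN^\eta$ times. The squared operator norm of this linear map is at most $CN^\eta$. Assumptions A.1 and A.2 give the covariance bound. ∎

**Lemma B.2.** *Suppose the selections are possible and*
$$y^k_{ct}=\theta_t+\hat x_t'g_c+b^k_{ct}+\xi^k_{ct}.$$
*Here $\theta_t$ and $g_c$ are bounded, $|b^k_{ct}|\le b_t$, and $\xi$ is the only random term. It has mean zero and covariance at most $VI$, where $V\ge1$. Then, with $b=(b_t)_{t\le T}$,*
$$E\|\hat\theta-M_{\hat X}\theta\|^2\le C(\log N)^2\big(\|b\|^2+V/m+VT/n\big).$$

*Proof.* Put $\theta^\perp=M_{\hat X}\theta$ and $\mathcal E=\|b\|^2+V/m$. If $\|\hat x_t\|\le1/N$, both $\hat x_t'g_c$ and $(P_{\hat X}\theta)_t$ are $O(1/N)$. Such a date contributes at most $C(b_t^2+V/n)$.

Now fix a round and let $T'=|\mathcal T|$. In (3) the terms involving $g_c$ cancel. Since $\lambda(t,u)$ is linear in $\hat x_t$, there is a vector $\pi$ such that
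$$\tilde\theta=\theta-\hat X\pi+e^0+e^1.$$
Here $e^0$ collects the errors $b+\xi$ of group 0, and $e^1$ those of the other groups.

A quiet cell serves at most $a$ dates $u$. Hence $e^0_t$ is a weighted average of date-$t$ errors, with weights at most $3a/(mT')$. It follows that $|Ee^0_t|\le b_t$, and that $\zeta=e^0-Ee^0$ satisfies
$$\operatorname{Cov}(\zeta)\preceq\frac{3Va}{mT'}I. \tag{B.4}$$

The choice of lists gives $|\lambda_k(t,u)|\le C\|\hat x_t\|/\varrho$. The lists contain at most $qT'$ dates, each boundedly often. Applying Cauchy–Schwarz to the bias and the covariance bound to the noise, we obtain
$$E(e^1_t)^2\le C\,\frac{\|\hat x_t\|^2}{\varrho^2}\,\frac{\mathcal E}{T'}.$$

Since $a\le T'$, these bounds imply
$$E\|\hat X'e^0\|^2\le CT\mathcal E,\qquad E\|\hat X'e^1\|^2\le \frac{CT^2\mathcal E}{\varrho^2T'}.$$
For $t\in\mathcal T$ and any vector $e$, we have $|(P_{\hat X}e)_t|\le C\varrho\|\hat X'e\|/T$. On the coordinates in $\mathcal T$, therefore,
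$$M_{\hat X}\tilde\theta-\theta^\perp=\zeta+\bar e,\qquad E\|\bar e\|^2\le C\mathcal E.$$

Define $b_c$ and $\xi_c$ like $y_c$. Because $(E_c-\Pi_c)\hat X=0$, the bracket in (4) equals
$$D\theta^\perp+\sum_c(E_c-\Pi_c)(b_c+\xi_c)+\Pi\zeta+\Pi\bar e.$$
Each date belongs to at most $n$ busy cells, so
$$\Big\|\sum_c(E_c-\Pi_c)b_c\Big\|^2\le n\sum_c\|b_c\|^2\le n^2\|b\|^2,\qquad E\Big\|\sum_c(E_c-\Pi_c)\xi_c\Big\|^2\le VnT'.$$
Also $0\preceq\Pi\preceq D\preceq nI$, which gives $E\|\Pi\bar e\|^2\le Cn^2\mathcal E$. There are at most $nT'/a$ busy cells, so $\operatorname{tr}\Pi\le qnT'/a$. By (B.4),
$$E\|\Pi\zeta\|^2\le\frac{3Va}{mT'}\cdot n\cdot\frac{qnT'}{a}=\frac{3qn^2V}{m}.$$
On $\mathcal T^+$ we have $D_{tt}\ge n/4$. The round thus contributes at most $C(\mathcal E+VT'/n)$. Sum over the $O(\log^2N)$ rounds. ∎

### B.2 Proof of Theorem 4.2

It suffices to prove the bound for each of the two terms separately. The tuning notation of Section 2 is not used here, apart from $\epsilon_q$.

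**Step 1: the term $N^{-1/2}$.** Take static uniform characteristics, $\alpha=0$ and $\beta_k(z)=z_1^{k-1}$. Take $F^0$ satisfying Assumption A.4 with $C_0/2$ in place of $C_0$, and let $M=M_{(1_T,F^0)}$. Add $\xi/\sqrt N$ to its first column, where $\xi\sim N(0,M)$.

With probability tending to one, $\max_t|\xi_t|\le\log N$. For any two such vectors $\xi,\xi'$, the models are in $\mathcal P$ and their factor spaces are within $o(1)$ of that of $F^0$. Since $\xi-\xi'$ is orthogonal to the latter space, their distance $\mathcal D$ is at least $c\|\xi-\xi'\|/\sqrt{NT}$.

The posterior of $\xi$ is Gaussian with covariance $M/2$, of rank $T-K-1\ge cT$. It gives vanishing probability to every set of diameter $o(\sqrt T)$. This proves the bound for $N^{-1/2}$.

If $s\ge d/2$, then $\Delta_q(\bar\sigma)\le N^{-1/2}$. We assume from now on that $s<d/2$.

**Step 2: two hypotheses.** Let $q=K+1$. Divide the dates into regimes $k=0,\dots,q$ of nearly equal sizes $T_k$. Within regime $k$, keep the factor $f^{(k)}$ and the characteristics $z_{ik}$ constant. The regime averages of each firm's returns are sufficient, and have noise variance $1/T_k$.

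Under hypothesis $\iota\in\{0,1\}$, take
$$f^{(k)}=e_k\ \ (1\le k\le K),\qquad f^{(q)}=0,\qquad f^{(0)}=1_K/q+\iota\Delta e_1.$$
The regression functions $\mu^{(1)},\dots,\mu^{(q)}$ can be chosen freely, since $\alpha=\mu^{(q)}$ and $\beta_k=\mu^{(k)}-\mu^{(q)}$. Let them equal $(1,z_1,\dots,z_1^{K-1},0)'+V(z)$, where $V$ is a perturbation with values in $\mathbb R^q$. Then
$$\mu^{(0)}=\lambda\sum_{k=1}^q\mu^{(k)}+\iota\Delta(1+b'V), \tag{B.5}$$
with $\lambda=1/q$ and $b=e_1-e_q$. Steps 3–5 use only (B.5), and apply to any fixed $q\geq1$, $\lambda\ne0$ and $b$.

**Step 3: priors.** Fix a small $\eta$, and set
$$\nu=N^{-\eta},\quad \ell\asymp(\nu/N)^{1/d},\quad\epsilon=\epsilon_q(\bar\sigma),\quad A=\nu\ell^s,\quad\Delta=A\nu^2\epsilon^{\bar\sigma},$$
with $1/\ell$ a multiple of $3(q+1)$. Then $\epsilon\to0$ and $N^{-C_1\eta}\Delta_q(\bar\sigma)\le\Delta\le\Delta_q(\bar\sigma)$. Fix integers $n_0,R\ge3/\eta$.

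The *windows* are the cubes $z_W+\ell(-1,1)^d$, for $z_W\in\ell\mathbb Z^d\cap[0,1]^d$. Choose a smooth $\psi\ge0$, supported in $(-1,1)^d$, whose integer translates sum to one. A *configuration* is a list $\mathbf x=(x_1,\dots,x_n)$ of points $x_i=(k_i,z_i)$, each consisting of a regime and a location in $(-1,1)^d$.

Take $\omega$ from Lemma B.3, put $w=(\omega_1,\dots,\omega_q)'/\lambda$, and define
$$\Phi_{\mathbf x}(U)=U+\frac{\Delta}{A\nu}\,w(\mathbf x)(1+A\nu\,b'U).$$
The product of $\Delta/(A\nu)$ and the cost of $w$ is $O(\nu\log^{n_0^2}N)=o(1)$. Lemma B.4 therefore supplies two laws $\pi_0,\pi_1$ for a pair $(p,U)$.

We also use a standard wavelet expansion (Meyer, 1992, Chapter 6). There are atoms $\varphi_{lj}$, $l\ge0$, each of the form $2^{-ls}\varphi(2^lz-j')$ with $j'\in\mathbb Z^d$ and $\varphi$ in a finite set of compactly supported $C^{\lceil s\rceil}$ functions. Every $g\in C^s(\mathbb R^d;\mathbb R^q)$ has a pointwise expansion in these atoms. Its coefficients are linear in $g$ and bounded by $C\|g\|_{C^s}$. Each point meets boundedly many atoms per level.

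Let $\Xi=\sum\zeta_{lj}\varphi_{lj}$, with independent standard normal coefficients. The sum runs over the atoms that meet $[-1,1]^d$ and have $l\le l_1=\lceil s^{-1}\log_2T\rceil$.

Under hypothesis $\iota$, draw $(p_W,U_W)\sim\pi_\iota$ and an independent copy $\Xi_W$, independently over windows. Set
$$V_W=\Xi_W+\nu U_W(1+Ab'\Xi_W),\qquad V(z)=A\sum_W(\psi V_W)\Big(\frac{z-z_W}\ell\Big).$$
With probability tending to one, all Gaussian coefficients are at most $\log N$ in absolute value. Then $\|V\|_{C^s}\le C\nu\log^2N=o(1)$, so Assumption A.3 holds.

To generate characteristics, cut the first coordinate into intervals of length $3(q+1)\ell$. Let $S$ rotate each interval cyclically by $3\ell$. Put $z_{ik}=S^kz_{i0}$, where the $z_{i0}$ are i.i.d. with density proportional to
$$\tilde p(z)=\prod_{k=0}^q\ \prod_{W\ni S^kz}p_W\Big(k,\frac{S^kz-z_W}\ell\Big).$$
The map $S$ preserves Lebesgue measure, and the product has at most $2^d(q+1)$ factors. By Lemma B.4, all marginal densities can therefore be kept as close to one as desired. A firm moves by at most $3(q+1)\ell\le N^{-1/d}$, and never appears in one window in two regimes.

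Finally, reweight each prior in proportion to $(\int\tilde p)^N$. This leaves the law of the $\Xi_W$ unchanged. The normalizing constants agree under the two hypotheses, because $\pi_0$ and $\pi_1$ have the same $p$-marginal.

**Step 4: the characteristics.** The characteristics have the same marginal law under both hypotheses. The reweighting cancels the denominator of their likelihood. Given the characteristics, the windows are therefore independent. The law of $(p_W,U_W)$ is $\pi_\iota$ weighted by $\prod_ip_W(x_i)$, where $\mathbf x_W=(x_i)$ is the rescaled configuration in $W$.

The probability that some window has more than $n_0$ points is at most $C\ell^{-d}\nu^{n_0+1}=o(1)$.

Let $B_N$ count the windows whose configuration is *tight*, as defined before Lemma B.3. Within a bounded set, the pairs $(y,y')$ with $\|y\|\|y'\|\le C\epsilon$ have volume $O(\epsilon^d\log(1/\epsilon))$. The points in a window belong to distinct firms, which are independent with bounded densities given the $p_W$. A union bound over the points that witness tightness yields
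$$EB_N\le C\ell^{-d}\,\nu\,(\nu\epsilon^d\log N)^q=o(N\epsilon^{qd}). \tag{B.6}$$

**Step 5: the returns.** Condition on characteristics with at most $n_0$ points in each window. Define an intermediate law as follows. Draw each $U_W$ from its conditional law under hypothesis 1, replace it by $\Phi_{\mathbf x_W}(U_W)$, and generate returns with $\iota=0$. We compare both hypotheses with this law.

Start from hypothesis 0 and change one window at a time. By Lemma B.4, the change preserves all polynomial moments of $U_W$ up to degree $R$. Condition on the other windows and on the noise outside $W$.

Only $O(\log N)$ atoms of $\Xi_W$ meet the observed locations. Stack their coefficients with the standardized observation noises in a standard normal vector $\zeta$. At those locations, $\nu U_W(1+Ab'\Xi_W)$ is an affine function of $\zeta$. Its coefficient functions, $\nu U_W$ and $\nu AU_W\,b'\varphi_{lj}$, are linear in $U_W$ and have $C^s$ norm at most $C\nu$.

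Expand each coefficient function in wavelets. Absorb the levels up to $l_1$ into the coefficients of $\Xi_W$. The remainder is at most $C\nu2^{-l_1s}\le C\nu/T$, and we absorb it into the observation noise. Up to a fixed shift, the returns in $W$ are then a fixed linear image of
$$\zeta+\mathsf a(U_W)+\mathsf M(U_W)\zeta,$$
where the entries of $\mathsf a$ and $\mathsf M$ are continuous linear functionals of $U_W$, bounded by $C\nu$.

By Lemma B.5, changing this window costs at most $C(\nu\log^2N)^{R+1}$ in total variation. The sum over the $O(N^{1+\eta})$ windows is $o(1)$.

Next compare the intermediate law with hypothesis 1, using the same $U_W$ and $\Xi_W$ in both. We have the identity
$$1+Ab'V_W=(1+Ab'\Xi_W)(1+A\nu b'U_W).$$
Applying $\Phi$ therefore adds $\Delta w(\mathbf x_W)(1+Ab'V_W)$ to $AV_W$.

At an observed point of regime $k\ge1$ this changes nothing, because $\omega_k$ vanishes there. At a point of regime 0 we have $\lambda\sum_kw_k=\vartheta(\mathbf x_W)$, so the mean increases by
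$$\Delta\sum_W\psi\,\vartheta(\mathbf x_W)(1+Ab'V_W),$$
with each function evaluated in the coordinates of its window. If every $\vartheta$ equals one, this is exactly the last term of (B.5). The two means thus differ at no more than $n_0B_N$ points, each time by $O(\Delta)$ in root mean square.

By convexity, the Kullback–Leibler divergence between the two laws is at most $CT\Delta^2B_N$. Since $B_N$ is an integer, Pinsker's inequality bounds their total variation distance by
$$C\{\min(1,T\Delta^2)B_N\}^{1/2}.$$
By the definition of $\epsilon$, either $N\epsilon^{qd}=1$ or $NT\epsilon^{qd}\Delta_q(\bar\sigma)^2=1$. Averaging over the characteristics and using (B.6), we conclude that the two mixtures have total variation distance $o(1)$.

**Step 6: separation.** Let $v_t=1/T_0$ in regime 0 and $v_t=-1/(qT_k)$ in regime $k\geq1$. Under hypothesis 0, $v$ is orthogonal to $(1_T,F)$. Under hypothesis 1, its inner product with the first column of $F$ is $\Delta$. Since $\|v\|\le C/\sqrt T$, the two factor spaces are at distance at least $c\Delta$.

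An estimator within $c\Delta/3$ of the truth identifies the hypothesis. By Step 5, it must fail with probability at least $1/2-o(1)$ under one of the priors. Each prior gives mass $1-o(1)$ to the models in $\mathcal P$ that satisfy restrictions 1–3. Taking $C_1\eta<\delta$ proves the theorem. ∎

#### B.2.1 Technical Lemmas

A map $w$ from configurations to $C^s$ functions on $\mathbb R^d$ has *cost* at most $\Lambda$ if, for each $1\le n\le n_0$,
$$w(x_1,\dots,x_n)=\Lambda\,E\Big[\chi\prod_{i=1}^ng_i(x_i)\Big] \tag{B.7}$$
for some random functions with $\|\chi\|_{C^s}\le1$ and $|g_i|\le1$. We set $w=0$ on the empty configuration.

Cost is subadditive, is submultiplicative up to a constant, and does not increase under averaging over permutations of the points. Let $\phi$ be a fixed smooth function with compact support. Fourier inversion, followed by separation into real and imaginary parts, gives two bounds:

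- The scalar $\phi((z_i-z_j)/r)$ has cost at most $C$.
- The function $z\mapsto\phi((z-z_i)/r)$ has cost at most $Cr^{-s}$, for $r\le1$.

Call a configuration *tight* if it has a point $i$ such that every other regime contains either a point within $C_2\epsilon$ of $z_i$, or two points whose distances from $z_i$ have product at most $C_2\epsilon$. Here $C_2$ is a sufficiently large constant, depending on $n_0$.

**Lemma B.3.** *For small $\epsilon$, there is a permutation-symmetric map $\omega=(\omega_0,\dots,\omega_q)$, of cost at most $C\epsilon^{-\bar\sigma}\log^{n_0^2}(1/\epsilon)$, with the following properties on configurations of $1\le n\le n_0$ points.*

*(i) The function $\omega_k(\mathbf x)$ vanishes at every point of regime $k$.*

*(ii) The sum $\sum_k\omega_k(\mathbf x)$ is a constant $\vartheta(\mathbf x)\in[0,1]$, which equals one unless $\mathbf x$ is tight.*

*Proof.* **Patterns.** Let $\phi$ be smooth, radial and nonincreasing, equal to one on the unit ball and to zero outside the ball of radius two. Put $\phi_\epsilon(y)=\phi(y/\epsilon)$. For $r=2\epsilon,4\epsilon,\dots$, up to the first value exceeding $2\sqrt d$, put $\phi_r(y)=\phi(y/r)-\phi(2y/r)$. These functions form a partition of unity on all possible differences of locations.

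A *pattern* specifies the regimes $k_i$ and a value $r_{ij}$ for each pair. Its weight is the indicator of those regimes times $\prod_{i<j}\phi_{r_{ij}}(z_i-z_j)$. There are $O(\log^{n_0^2}(1/\epsilon))$ patterns. Their weights sum to one, and each has bounded cost. Where a weight is positive,
$$r_{ij}/2\le\max\{\|z_i-z_j\|,\epsilon\}\le2r_{ij}.$$
Every realizable pattern therefore satisfies $r_{ij}\le8\max\{r_{il},r_{lj}\}$.

**Clusters.** For each realizable pattern, choose $H\in\{8^l\sqrt\epsilon:0\le l\le n_0^2\}$ so that no $r_{ij}$ lies in $(H,8H]$. For small $\epsilon$ we have $H<1/2$. The relation $r_{ij}\le H$ divides the points into clusters of diameter at most $2H$, separated by more than $4H$.

For a cluster $Q$ with a chosen member $i$, let $\psi_Q(z)=\phi((z-z_i)/(2H))$. This function equals one on $Q$, vanishes at all other points, and has cost at most $C\epsilon^{-s/2}$.

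Call $Q$ *resolved* in either of two cases.

(a) Some regime $k$ is absent from $Q$. Assign $\psi_Q$ to $\omega_k$.

(b) There are distinct $i,j\in Q$, each the only member of its regime in $Q$, with $r_{ij}>\epsilon$ and $r_{ij}G\ge\epsilon$. Here $G$ is the minimum of 1 and all $r_{il}$ with $l\ne i,j$ and $k_l\in\{k_i,k_j\}$. Note that $G\ge\sqrt\epsilon$. Define
$$u(z)=\begin{cases}\phi\big(4(z-z_i)/r_{ij}\big),&s\le1,\\[2pt] \phi\big(4(z-z_i)/G\big)\Big(1-\dfrac{(z-z_i)'(z_j-z_i)}{\|z_j-z_i\|^2}\Big),&s>1.\end{cases}$$
This function equals one at $z_i$ and vanishes at every other point of the two regimes. Assign $\psi_Q-u$ to $\omega_{k_i}$ and $u$ to $\omega_{k_j}$.

For $s\le1$, the cost of $u$ is at most $C\epsilon^{-s}$. For $s>1$, replace $y/\|y\|^2$ by a smooth compactly supported function that agrees with it on $1/2\le\|y\|\le2$, and evaluate it at $(z_j-z_i)/r_{ij}$. This does not change $u$ where the pattern has positive weight. The cost is then at most
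$$C\big(G^{-s}+G^{1-s}/r_{ij}\big)\le C\big(\epsilon^{-s/2}+G^{2-s}/\epsilon\big)\le C\epsilon^{-\bar\sigma}.$$

If every cluster is resolved, make one such assignment for each cluster, and assign $1-\sum_Q\psi_Q$ to $\omega_0$. Otherwise take all components to be zero. Sum over patterns with their weights, and symmetrize. This gives the cost bound and (i). It also shows that $\sum_k\omega_k$ is a constant in $[0,1]$.

**Unresolved clusters.** It remains to show that an unresolved cluster $Q$ forces tightness. Such a cluster contains a member $j_k$ of every regime $k$. Let $G_k$ be the minimum of 1 and all $r_{j_kl}$, over the other points $l$ of regime $k$. Let $k^*$ maximize $G_k$, and put $i=j_{k^*}$. Fix $k\ne k^*$ and put $j=j_k$.

If regime $k$ has two members in $Q$, their distances from $z_i$ have product at most $4H^2\le C_2\epsilon$.

Otherwise $G_{k^*}\ge G_k>H$, so both $i$ and $j$ are alone in their regimes within $Q$. Every other point $l$ of regime $k$ has $r_{jl}\le8r_{il}$. Hence the quantity $G$ in (b) is at least $G_k/8$. Since (b) fails, $r_{ij}G_k\le8\epsilon$.

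If $G_k=1$, this gives $\|z_j-z_i\|\le16\epsilon$. If $G_k<1$, a second point of regime $k$ lies within $4G_k$ of $z_i$, and the product of the two distances is at most $64\epsilon$. In every case the configuration is tight. ∎

The next lemma is a function-valued version of the density-weighted moment matching of Aronow and Lopatto (2026). We prove it with a random contraction, in the sense of Diaconis and Freedman (1999).

**Lemma B.4.** *Fix $n_0,R$ and $\kappa_0\in(0,1/2)$. There is $c>0$ with the following property. Let $w$ be symmetric with cost at most $\Lambda$, let $\|b\|\le1$ and $0\le\gamma\Lambda\le c$, and put*
$$\Phi_{\mathbf x}(U)=U+\gamma w(\mathbf x)(1+b'U).$$
*Then there are laws $\pi_0,\pi_1$ of pairs $(p,U)$, with $|p-1|\le\kappa_0$ and $\|U\|_{C^s}\le1$, that have the same $p$-marginal and satisfy*
$$E_{\pi_0}\Big[\prod_ip(x_i)\,P(U)\Big]=E_{\pi_1}\Big[\prod_ip(x_i)\,P(\Phi_{\mathbf x}(U))\Big].$$
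*This holds for every configuration of at most $n_0$ points, and every polynomial $P$ of degree at most $R$ in finitely many continuous linear functionals.*

*Proof.* Draw $n$ uniformly from $\{1,\dots,n_0\}$ and $r$ uniformly from $\{1,\dots,R\}$. Draw $r$ independent copies $(\chi^j,g^j_1,\dots,g^j_n)$ of the functions in (B.7). Independently, draw $\lambda$ uniformly on $[1,1+\kappa]\times[0,\kappa]^n$ and $\theta$ uniformly on $[0,\kappa]^{r+1}$. Define
$$p'=\lambda_0+p\sum_{i=1}^n\lambda_i\prod_{j=1}^rg^j_i,\qquad U'=\theta_0U+\sum_{j=1}^r\theta_j\chi^j(1+b'U).$$
For a small fixed $\kappa$, this map preserves the stated bounds. It also contracts by a factor $1/2$, in supremum norm for $p$ and in $C^s$ norm for $U$. Backward compositions of independent copies therefore converge, and the law $\pi_1$ of their limit is invariant. Let $(p,U)\sim\pi_1$, independently of the map.

On a finite-dimensional space of polynomials, every linear functional is integration against a polynomial. We can thus choose bounded polynomials $D_n,B_r$ such that:

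- $E[D_n(\lambda)Q(\lambda)]$ is the coefficient of $\lambda_1\cdots\lambda_n$ in $Q$, whenever $\deg Q\le n_0$.
- $E[B_r(\theta)Q(\theta)]=\partial_1\cdots\partial_rQ(1,0,\dots,0)$, whenever $\deg Q\le R$.

Put
$$Z=\frac{n_0R(\gamma\Lambda)^r}{n!\,r!}D_n(\lambda)B_r(\theta).$$
For small $c$ we have $|Z|\le1$. Let $\pi_0$ be the law of $(p',U')$ under the weight $1+Z$. Since $EB_r=0$ and $p'$ does not involve $\theta$, this is a probability law with the same $p$-marginal as $\pi_1$.

Fix a configuration of $n'$ points. The product $\prod_ip'(x_i)$ is homogeneous of degree $n'$ in $\lambda$. Its integral against $D_n$ vanishes unless $n=n'$, in which case it equals
$$\prod_ip(x_i)\sum_{\tau}\prod_{j=1}^r\prod_{i=1}^ng^j_i(x_{\tau(i)}),$$
where $\tau$ runs over permutations. The integral of $P(U')$ against $B_r$ is the $r$th derivative of $P$ at $U$, in the directions $\chi^j(1+b'U)$.

Now average over the $r$ independent copies. By (B.7) and symmetry, each $\chi^j$ is replaced by $w(\mathbf x)/\Lambda$. Summing over $r$ gives the finite Taylor expansion of $P$:
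$$E\Big[Z\prod_ip'(x_i)P(U')\Big]=E_{\pi_1}\Big[\prod_ip(x_i)\{P(\Phi_{\mathbf x}(U))-P(U)\}\Big].$$
Adding the unweighted term and using invariance proves the identity. ∎

The last lemma is the usual moment-matching bound for Gaussian mixtures (see Cai and Low, 2011), with the covariance also allowed to vary.

**Lemma B.5.** *Let $\zeta\sim N(0,I_k)$. Consider two laws for a vector and a matrix $(\mathsf a,\mathsf M)$, independent of $\zeta$, with entries bounded by $\nu\le1/(2k)$ and equal moments up to degree $R$. The resulting laws of $\zeta+\mathsf a+\mathsf M\zeta$ are within $C_R(k^2\nu)^{R+1}$ in total variation.*

*Proof.* Fix $(\mathsf a,\mathsf M)$, and let $\varphi_t$ be the density of $\zeta+t(\mathsf a+\mathsf M\zeta)$ for $t\in[0,1]$. With $y_t=(I+t\mathsf M)^{-1}(y-t\mathsf a)$,
$$\log\varphi_t(y)=\text{const}-\log\det(I+t\mathsf M)-\|y_t\|^2/2.$$
Both $\|\mathsf a\|$ and $\|\mathsf M\|_2$ are at most $k\nu\le1/2$. The $j$th derivative of this expression in $t$ is therefore bounded by $C_j(k\nu)^j(k+\|y_t\|^2)$.

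Since $y_t$ is standard normal under $\varphi_t$, it follows that
$$\int|\partial_t^{R+1}\varphi_t|\le C_R(k^2\nu)^{R+1}.$$
The Taylor polynomial of order $R$ at $t=0$ is a polynomial of degree at most $R$ in $(\mathsf a,\mathsf M)$, so it has the same expectation under both laws. Only the two remainders contribute to the distance. ∎

### B.3 Proof of Theorem 4.3

**(i)** Over $\mathcal P_0$, Appendix B.1 shows that the input to the last update has $\mathsf d\le CN^{C_1\eta}r$ with probability tending to one. By (B.3), $\mathcal S\le CN^{C_1\eta}r$. The size tends to zero if $C_1\eta<\delta/2$.

Under the alternative, $\rho'$ is bounded by Assumption A.3. Alpha varies by at most $C\rho'N^{-\eta\sigma}$ within a region. Adding this amount to (B.2) shows that (B.3) holds with $\mathsf d+\rho'$ in place of $\mathsf d$. Here $\mathsf d=\|P_{\hat F}-P_F\|_F$, and the input $\hat F\in\mathcal F$ is arbitrary.

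The Gram matrix of $(\alpha_0,\beta')$ is bounded below by $cI$. So is its Riemann sum on a sufficiently fine fixed grid. Hence
$$\|M_{\hat F}\Theta\|_F\ge c\|M_{\hat F}(\rho'1_T,F)\|_F.$$
The norm on the right is at least $\|M_{\hat F}F\|_F\ge c\sqrt T\,\mathsf d$. Because $\hat F$ has rank $K$, it is also at least the $(K+1)$st singular value of $(\rho'1_T,F)$, which is at least $c\rho'\sqrt T$. With probability tending to one, therefore,
$$\mathcal S\ge(c-o(1))(\mathsf d+\rho')-N^{C_1\eta}r>N^{\delta/2}r.$$

**(ii)** Take $q=K$, with $f^{(k)}=e_k$ for $k\ge1$ and $f^{(0)}=-1_K$. Under hypothesis $\iota$, let
$$\alpha=\frac{\iota\Delta}{K+1},\qquad\beta_k(z)=z_1^k+V_k(z)-\alpha.$$
Then (B.5) holds with $\lambda=-1$ and $b=0$. Steps 3–5 of Appendix B.2 give two mixtures at total variation distance $o(1)$, with $\Delta\ge N^{-C_1\eta}\Delta_K(\bar\sigma)$.

The constant function has positive distance from the span of $z_1,\dots,z_1^K$. For large $C_0$ and $C_1\eta<\delta$, the two priors therefore give mass $1-o(1)$ to $\mathcal P_0$ and $\mathcal P_1(N^{-\delta}\Delta_K(\bar\sigma))$, respectively. The claim follows. ∎

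## References

Aronow, P. M. and P. Lopatto (2026): "Nearly-Minimax Variance Estimation under Rough Random Design," arXiv:2607.13170.

Cai, T. T. and M. G. Low (2011): "Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional," *Annals of Statistics*, 39.

Chen, Q. (2022): "A Unified Framework for Estimation of High-Dimensional Conditional Factor Models," arXiv:2209.00391.

Chen, Q., N. Roussanov and X. Wang (2021): "Semiparametric Conditional Factor Models in Asset Pricing," arXiv:2112.07121.

Connor, G., M. Hagmann and O. Linton (2012): "Efficient Semiparametric Estimation of the Fama–French Model and Extensions," *Econometrica*, 80.

Diaconis, P. and D. Freedman (1999): "Iterated Random Functions," *SIAM Review*, 41.

Dubhashi, D. and D. Ranjan (1998): "Balls and Bins: A Study in Negative Dependence," *Random Structures and Algorithms*, 13.

Fan, J., Y. Liao and W. Wang (2016): "Projected Principal Component Analysis in Factor Models," *Annals of Statistics*, 44.

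Gu, S., B. Kelly and D. Xiu (2021): "Autoencoder Asset Pricing Models," *Journal of Econometrics*, 222.

Hou, Y. and Z. Li (2026): "Minimax Rates for Pointwise CATE Estimation: The Role of Design Smoothness," arXiv:2610.18623.

Kelly, B., S. Pruitt and Y. Su (2019): "Characteristics Are Covariances: A Unified Model of Risk and Return," *Journal of Financial Economics*, 134.

Meyer, Y. (1992): *Wavelets and Operators*, Cambridge University Press.

Robins, J., L. Li, E. Tchetgen Tchetgen and A. van der Vaart (2008): "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals," *IMS Collections*, 2.

Shen, Y., C. Gao, D. Witten and F. Han (2020): "Optimal Estimation of Variance in Nonparametric Regression with Random Design," *Annals of Statistics*, 48.
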